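# TIER: Near-Optimal GCN Training on Every Graph via Tiered Lazy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy training methods for Graph Convolution Networks (GCNs) reuse stale computations, but it has not been known how much this can save or which property of the graph decides it. This paper answers both questions for worst-case smooth losses. We define the *explosion profile*, a combinatorial measure of the size and overlap of receptive fields. For every graph and depth, it determines the number of node evaluations needed to reach an $\epsilon$-stationary point, up to a squared logarithm and a constant factor in $\epsilon$. The upper bound is attained by TIER, a staleness schedule that never samples neighbors. The lower bound holds for all randomized algorithms, whatever they sample or cache. We obtain bounds tight up to constants for tori, tree-like regular graphs, graphs of small diameter and scale-free graphs.

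## 1 Introduction

In a GCN (Kipf & Welling, 2017), the loss at one node depends on a multi-hop neighborhood. This has two opposing effects on the cost of training. A single loss can be very expensive, which is known as neighborhood explosion. However, neighborhoods overlap, so a batch of losses can cost far less than the sum of its parts. The usual complexity theory of finite sums captures neither effect.

The IGLU method (Narayanan et al., 2022) avoids neighbor sampling by keeping embeddings or back-propagated gradients stale for an epoch. Its guarantee is $O(\epsilon^{-3})$ full-batch steps or $O(\epsilon^{-4})$ mini-batch steps. Its authors ask for variance reduction, for other staleness schedules, and for a characterization of the properties of datasets and losses that decide how lazy training can be.

**Our Contributions**: We give such a characterization in the minimax sense. The explosion profile $\delta(n)$ measures how accurately $n$ node evaluations can estimate a change in the gradient.

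1. TIER redoes a computation of size $n$ about once every $1/\delta(n)$ steps. With no bound on the gradient noise, its amortized cost per step is $\max_n n\,\delta(n)$ up to logarithms.
2. No algorithm does substantially better, on any graph at any depth (Theorem 1). The theorem also covers bounded gradient noise, and every smoothness assumption between mean-square and individual smoothness.
3. On tree-like regular graphs, the optimal cost per step is the geometric mean of the graph size and the neighborhood size. Once the depth is twice the diameter, full-batch gradient descent is optimal. On scale-free graphs, the *exponent* of $1/\epsilon$ grows exponentially with depth.

## 2 Related Works

**Sampling and Caching**: GraphSAGE (Hamilton et al., 2017) samples neighbors and Cluster-GCN (Chiang et al., 2019) samples subgraphs. VR-GCN (Chen et al., 2018), IGLU and LMC (Shi et al., 2023) use stale values, and Cong et al. (2021) reduce variance in both passes. The available convergence analyses give upper bounds on iteration counts. Balın et al. (2023) prove that the expected work of a mini-batch is concave in its size. We know of no earlier graph-dependent lower bound for training.

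**Variance Reduction**: SPIDER (Fang et al., 2018) combines estimates of gradient differences with normalized steps. Nested versions appear in Zhou et al. (2018) and Arora et al. (2023), and TIER uses their telescoping form. Mohri et al. (2026) study components with unequal *additive* costs. They sample in inverse proportion to the square root of the cost, consider omitting expensive components, and prove a lower bound for convex problems. Our sampler applies these two ideas to the cost that remains after shared work is removed.

**Lower Bounds**: Carmon et al. (2020) and Arjevani et al. (2023) prove tight bounds for exact and stochastic gradients. Peng et al. (2026) prove the tight $\sqrt N/\epsilon^2$ bound for individually smooth finite sums, which corresponds to a graph with no edges. Our hard function follows their gated chain of hidden directions, including the radial map and the auxiliary quadratic. The cutoff that confines noise to one link of the chain is from Arjevani et al.

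**TIER in Context of Related Work**: These lower bounds charge for every component separately. With shared work, an algorithm can choose batches that overlap, or evaluate only part of a loss, and a lower bound must account for both. Our new ingredients are the profile, a duality between cheap samplers and hard instances (Lemma 2), and a way to divide a hidden direction among overlapping receptive fields (Lemma 3).

## 3 TIER: Tiered Intervals for Efficient Refresh

**Problem Statement**: On an undirected graph with $N$ nodes, a network of depth $K$ with parameters $\theta$ computes
$$x_i^0=f_i^0(\theta),\qquad x_i^k=f_i^k\big(x_j^{k-1},\,j\in\{i\}\cup\mathcal N(i);\ \theta\big),\quad 1\le k\le K .$$
The maps are differentiable, and $f_i^0$ encodes the features of node $i$. The last layer includes the loss, so $\ell_i(\theta)=x_i^K$ is a scalar. The objective is $\mathcal L=\sum_i\mu_i\ell_i$, where $\mu$ is a positive probability vector on the labeled nodes.

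We call each pair $(j,k)$ a *unit*. The *receptive field* of loss $i$ is
$$R_i=\{(j,k):\operatorname{dist}(i,j)\le K-k\}.$$
Let $\mathcal U=\bigcup_iR_i$ and $W=|\mathcal U|$. Theorem 1 and its proof hold for any directed acyclic graph of units, with the losses at its sinks and $R_i$ consisting of sink $i$ and its ancestors. For example, one may add a unit for every message in order to charge for edges.

Fix $q\in[2,\infty]$ and let $1/p+1/q=1$. For vectors $z=(z_i)$, write $\|z\|_{\mu,q}=(\sum_i\mu_i\|z_i\|^q)^{1/q}$, which is $\max_i\|z_i\|$ when $q=\infty$. We assume that, for all $\theta,\theta'$,
$$\|(\nabla\ell_i(\theta)-\nabla\ell_i(\theta'))_i\|_{\mu,q}\le H\|\theta-\theta'\|,\quad \|(\nabla\ell_i(\theta)-\nabla\mathcal L(\theta))_i\|_{\mu,q}\le\sigma,\quad \mathcal L(0)-\inf\mathcal L\le\Delta. \tag{1}$$
The case $q=2$ is mean-square smoothness with bounded variance. The case $q=\infty$ requires every loss to be smooth. We allow $\sigma=\infty$, and we assume no bounds on individual layers.

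A *query* names a unit, any values for its inputs, and any $\theta$. It returns the value and Jacobian of that unit's map. Algorithms know the graph, $\mu$ and the constants in (1), and have unlimited memory. Since inputs are arbitrary, the model includes methods that feed sampled or stale embeddings to a layer.

Let $\mathsf{Cost}(\epsilon)$ be the least worst-case expected number of queries with which a randomized algorithm ensures $\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le\epsilon$. The worst case is over all maps satisfying (1), in all finite dimensions. Throughout, $T=H\Delta/\epsilon^2$.

**Neighborhood Explosion**: The gradients of a batch $B$ of losses cost $|\bigcup_{i\in B}R_i|$ queries. Given a budget of order $n$, we can pay once for a set $Q$ of widely shared *hub* units, and then charge each loss only for $R_i\setminus Q$.

**Definition 1.** For an integer $n\ge1$, the *explosion profile* is
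$$\delta(n)=\min_{Q\subseteq\mathcal U,\ |Q|<n}\|s\|_{\mu,p},\qquad\text{where } s_i=\sqrt{\min\{1,\ |R_i\setminus Q|/n\}} .$$

The profile is nonincreasing, $\delta(1)=1$, and $\delta(n)=0$ exactly when $n>W$.

Fix a minimizing $Q$. The procedure $\mathsf{Sample}(n)$ includes each loss $i$ independently with probability
$$\pi_i=\begin{cases}1&s_i=0,\\ \min\{1,\ \mu_is_i^{p-2}/\delta(n)^p\}&0<s_i<1,\\ 0&s_i=1.\end{cases}$$
It gives weight $\omega_i=\mu_i/\pi_i$ to included losses and $\omega_i=0$ to the rest.

**Lemma 1.** *The receptive fields of the included losses have a union of expected size at most $2n$. For any fixed vectors $z_i$,*
$$\mathbb E\Big\|\sum_i\omega_iz_i-\sum_i\mu_iz_i\Big\|\le2\,\delta(n)\,\|z\|_{\mu,q}.$$

**Lazy Updates in Tiers**: After $\tau$ steps of length $\epsilon/H$, the loss gradients have moved by at most $\tau\epsilon$ in the norm of (1). A budget of $n$ therefore corrects a stale gradient to accuracy $O(\epsilon)$ for about $1/\delta(n)$ steps. After that, a larger budget is needed. TIER applies this rule at all scales at once.

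Write $\delta_j=\delta(2^j)$. Let $J$ be the least $j$ with $\delta_j\le\epsilon/(48\sigma)$, and put
$$S=\sum_{j=0}^{J-1}\sqrt{2^j\delta_j}.$$
For $0\le j<J$, let $\tau_{j+1}$ be the largest power of two not exceeding $\max\{1,S^{-1}\sqrt{2^j/\delta_j}\}$. Then $\tau_1=1$ and $\tau_j$ divides $\tau_{j+1}$. At time $t$, write $t_j=\tau_j\lfloor t/\tau_j\rfloor$.

> **Algorithm 1: TIER**
>
> Set $\theta^0=0$, $\eta=\epsilon/(9H)$ and $T_0=\lceil36T\rceil$. For $t=0,\dots,T_0-1$:
>
> 1. If $\tau_J$ divides $t$, draw $\omega\sim\mathsf{Sample}(2^J)$. Independently draw $i_0\sim\mu$ conditioned on $s_{i_0}<1$ at this budget. Set
> $$D_J=\sum_i\omega_i\nabla\ell_i(\theta^t)+\Big(1-\sum_i\omega_i\Big)\nabla\ell_{i_0}(\theta^t).$$
> 2. For each $1\le j<J$ such that $\tau_j$ divides $t$, draw a fresh $\omega\sim\mathsf{Sample}(2^j)$ and set
> $$D_j=\sum_i\omega_i\big(\nabla\ell_i(\theta^t)-\nabla\ell_i(\theta^{t_{j+1}})\big).$$
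> 3. Keep all other $D_j$ stale. Set $g^t=\sum_{j=1}^JD_j$ and $\theta^{t+1}=\theta^t-\eta g^t/\|g^t\|$, with $0/0=0$.
>
> Return a uniformly random one of $\theta^0,\dots,\theta^{T_0-1}$.

Between steps, TIER needs only $O(J)$ vectors of the size of $\theta$, and no table of embeddings.

**Theoretical Analysis**: Define
$$\Phi(x)=\max\{\,n+n\,\delta(n)\,T\ :\ n\in\{1,2,4,\dots\},\ \delta(n)>x\,\},$$
with $\max\emptyset=0$.

**Theorem 1 (Cost of Training).** *There are absolute constants $c,C>0$ such that, for every graph, depth, $\mu$ and $q$, and every $\epsilon\le c\min\{\sigma,\sqrt{H\Delta}\}$:*

1. *TIER ensures $\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le\epsilon$, and its expected number of queries is at most*
$$8\cdot2^J+600\,S^2T\ \le\ C\log^2(2W)\ \Phi\big(\epsilon/(48\sigma)\big).$$
2. *$\mathsf{Cost}(\epsilon)\ge c\,\Phi(C\epsilon/\sigma)$.*

*In particular, when $\sigma=\infty$,*
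$$c\,(W+\Gamma T)\le\mathsf{Cost}(\epsilon)\le C\big(W+\Gamma T\log^2(2W)\big),\qquad \Gamma=\max_{j\ge0}2^j\delta(2^j).$$

The proof is in Appendix A. The logarithms disappear whenever the terms of $S$ decay geometrically away from their maximum. Note that TIER samples losses independently. Choosing clustered batches therefore gives no substantial worst-case advantage on any graph.

## 4 Evaluation on Graph Families

We now evaluate the profile on standard families. Except in Corollary 1, $\mu$ is uniform on all $N\ge2$ nodes and $K\ge1$. Proofs are in Appendix B.

### 4.1 Results

**Arbitrary Graphs**: The *reach* of unit $v$ is $d_v=\sum_{i:v\in R_i}\mu_i$, the fraction of the objective that depends on it. Let $d_{(1)}\ge d_{(2)}\ge\cdots$ be the sorted reaches.

**Corollary 1.** *Let $\Gamma^*=\max_kk\sqrt{d_{(k)}}$. For $q=2$, we have $\Gamma^*/6\le\Gamma\le\sqrt2\,\Gamma^*$. The upper bound is attained by taking the units of largest reach as hubs.*

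**Regular Graphs and Deep Networks**: Here the answer does not depend on $q$.

**Corollary 2.** *If, for each $r\le K$, all balls of radius $r$ have the same size $b_r$, then*
$$\Gamma\asymp\max_{1\le m\le K+1}m\sqrt{N\,b_{K+1-m}} .$$
*For the following families and $\sigma=\infty$, we have $\mathsf{Cost}(\epsilon)=\Theta(NK+\Gamma T)$, with no logarithmic gap.*

| Graph | Order of $\Gamma$, the optimal cost per step |
|---|---|
| No edges | $K\sqrt N$ |
| Torus of fixed dimension $D$ and side $>2K$ | $K^{1+D/2}\sqrt N$ |
| $d$-regular with $d\ge3$ and girth $>2K$ | $\sqrt{N(d-1)^K}$ |
| Any connected graph of diameter $\le K/2$ | $NK$ |

The last row is the cost of a full-batch step.

**Scale-Free Graphs**: Consider the configuration model with independent degrees distributed as $D$, where $\Pr(D\ge x)\asymp x^{1-\gamma}$ for $x\ge1$ and $2<\gamma<3$.

**Corollary 3.** *Let $a=(\gamma-2)^{K-1}$, suppose $a\ne p/2$, and put $\nu=\max\{2,p/a\}$. Fix $H,\Delta,\sigma<\infty$ and $\epsilon$ as in Theorem 1. With probability tending to one as $N\to\infty$,*
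$$\mathsf{Cost}(\epsilon)=\Theta\Big((\sigma/\epsilon)^{\nu}+(\sigma/\epsilon)^{\nu-1}H\Delta/\epsilon^2\Big).$$
*The constants depend only on $K$, $q$ and the degree distribution.*

Take $q=\infty$. For $\gamma=2.5$, three layers cost $\epsilon^{-5}$ and four cost $\epsilon^{-9}$. For $\gamma=2.6$, two layers cost $\epsilon^{-3}$, the rate for independent data, even though the mean size of a receptive field diverges.

### 4.2 Effect of the Assumptions

**The Architecture**: On expanders, hardness already arises with the usual graph convolution.

**Corollary 4.** *Let $A$ be a symmetric stochastic matrix supported on the edges and loops of the graph. Suppose that all its eigenvalues but one have modulus at most $\lambda_2\in(0,1)$, and let $\sigma=\infty$. Restrict the class to networks with one channel, propagation $X^k=AX^{k-1}$, and losses*
$$\ell_i=(A^KX^0(\theta))_i+h_0(\theta).$$
*Every algorithm still needs $\Omega(\min\{N,\sqrt N\lambda_2^{-K}\}\,T)$ queries.*

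In these instances the derivatives $\partial\mathcal L/\partial X^k$, which IGLU caches as *incomplete gradients*, are known constants. The bound thus holds even when that cache never becomes stale.

**The Losses**: For ordinary finite sums, mean-square and individual smoothness give the same complexity (Peng et al., 2026). On graphs they can differ polynomially. Take $K=1$ and a clique on $N^{3/4}$ nodes, with all other nodes isolated. Then $\Gamma\asymp N^{5/8}$ for $q=2$, whereas $\Gamma=O(\sqrt N)$ for $q=\infty$.

## 5 Discussion and Future Work

The explosion profile determines both the worst-case cost of GCN training and a near-optimal staleness schedule. The result concerns black-box units in unrestricted dimension, so it does not rule out gains from caching on particular datasets or under further assumptions on the layers. The query model also does not charge for finding the hubs, which depend only on the graph, $K$, $\mu$ and $q$. They are explicit in all our examples. Finding good hubs in nearly linear time in general, and closing the logarithmic gap, remain open.

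# Appendix

Appendix A proves Lemma 1 and Theorem 1. Appendix B proves the claims of Section 4.

## A Theoretical Proofs

### A.1 Proof of Lemma 1

Write $\delta=\delta(n)$. An included loss has $|R_i\setminus Q|=ns_i^2$. If $\delta=0$, every receptive field lies in $Q$ and the estimate is exact. Otherwise, the expected size of the union is at most
$$|Q|+\sum_i\pi_ins_i^2\le n+n\delta^{-p}\sum_i\mu_is_i^p=2n .$$

The bias comes from the losses with $s_i=1$. By Hölder's inequality, its norm is at most $\sum_i\mu_is_i\|z_i\|\le\delta\|z\|_{\mu,q}$. By independence, the variance is at most
$$\sum_{0<\pi_i<1}\frac{\mu_i^2}{\pi_i}\|z_i\|^2\le\delta^p\sum_{s_i>0}\mu_is_i^{2-p}\|z_i\|^2\le\delta^p\,\|s\|_{\mu,p}^{2-p}\,\|z\|_{\mu,q}^2=\delta^2\|z\|^2_{\mu,q}.$$
The second inequality is Hölder's, with $(2-p)/p+2/q=1$. Adding the bias and the standard deviation finishes the proof. ∎

### A.2 Convergence Guarantee (Theorem 1, Part 1)

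**Gradient error.** At time $t$, for $j<J$, the vector $D_j$ estimates $\nabla\mathcal L(\theta^{t_j})-\nabla\mathcal L(\theta^{t_{j+1}})$. The vector $D_J$ estimates $\nabla\mathcal L(\theta^{t_J})$. Since $t_1=t$, these targets sum to $\nabla\mathcal L(\theta^t)$.

Each sample is drawn after its evaluation points are determined, so Lemma 1 applies conditionally. For $j<J$, the expected error of $D_j$ is at most
$$2\delta_jH\eta(\tau_{j+1}-1)\le2H\eta\sqrt{2^j\delta_j}/S .$$

For the top tier, put $z_i=\nabla\ell_i(\theta^{t_J})-\nabla\mathcal L(\theta^{t_J})$. Its error is
$$\sum_i\omega_iz_i+\Big(1-\sum_i\omega_i\Big)z_{i_0}.$$
This vanishes if $\delta_J=0$, and in particular if $\sigma=\infty$. Otherwise, the losses with $s_i=1$ have total weight at most $\delta_J\le1/2$, so $\mathbb E\|z_{i_0}\|\le2\sigma$. Apply Lemma 1 to $z$ and to the constant $1$. Since $i_0$ is independent of $\omega$, the expected error is at most $6\delta_J\sigma\le\epsilon/8$.

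Hence $e^t=g^t-\nabla\mathcal L(\theta^t)$ satisfies $\mathbb E\|e^t\|\le2H\eta+\epsilon/8$.

**Descent.** By (1), $\mathcal L$ is $H$-smooth. Also $\langle\nabla\mathcal L(\theta^t),g^t/\|g^t\|\rangle\ge\|\nabla\mathcal L(\theta^t)\|-2\|e^t\|$, including when $g^t=0$. Therefore
$$\mathcal L(\theta^{t+1})\le\mathcal L(\theta^t)-\eta\|\nabla\mathcal L(\theta^t)\|+2\eta\|e^t\|+H\eta^2/2 .$$
Summing over $t$ gives
$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le\frac{\Delta}{\eta T_0}+\frac92H\eta+\frac\epsilon4\le\epsilon .$$

**Cost.** Refreshing tier $j<J$ takes at most $4\cdot2^j$ queries in expectation. The top tier takes at most $3\cdot2^J$, since $|R_{i_0}\setminus Q|<2^J$. Using $\tau_{j+1}\ge\frac1{2S}\sqrt{2^j/\delta_j}$, the total is at most
$$\sum_{j=1}^J4\cdot2^j\Big(1+\frac{T_0}{\tau_j}\Big)\le8\cdot2^J+16S^2T_0\le8\cdot2^J+600S^2T,$$
where we used $T\ge1$.

Every $n=2^j$ with $j<J$ is admissible in $\Phi=\Phi(\epsilon/(48\sigma))$. So $2^J\le2\Phi$ and $S^2T\le J^2\Phi$. Finally, $2^{J-1}\le W$. ∎

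### A.3 Statement of the Lower Bound

Let $\mathcal P$ be the compact convex set of nonnegative matrices $P=(P_{iv})$ such that $P_{iv}=0$ for $v\notin R_i$ and
$$\|\kappa\|_{\mu,q}\le1,\qquad\text{where }\kappa_i=\max\{\|P_i\|_1,\ \sqrt n\,\|P_i\|_2\}.$$
Here $P_i$ is row $i$. Write $w_v=\sum_i\mu_iP_{iv}$. For $0<\delta\le1$, call $P\in\mathcal P$ an *$(n,\delta)$-certificate* if
$$\max_vw_v\le\delta/n\qquad\text{and}\qquad\sum_vw_v=\delta/2 .$$

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. If an $(n,\delta)$-certificate exists, $\delta\ge C\epsilon/\sigma$ and $T\ge50$, then $\mathsf{Cost}(\epsilon)\ge c\,n(1+\delta T)$.*

Part 2 of Theorem 1 follows from this and Lemma 2. The proof has four steps:

1. Obtain a certificate from the profile by duality.
2. Use it to divide a hidden direction among the units.
3. Link many hidden directions into a smooth chain.
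4. Show that each link costs $\Omega(n)$ queries.

### A.4 Step 1: From the Profile to a Certificate

**Lemma 2.** *If $\delta=\delta(n)>0$, then an $(n,\delta)$-certificate exists.*

*Proof.* For $P\in\mathcal P$ and $y\in[0,1]^{\mathcal U}$, let
$$\phi(P,y)=\sum_v\big(y_vw_v+(1-y_v)\delta/n\big).$$
We claim that $\max_P\phi(P,y)\ge\delta/2$ for every $y$. Put $Q=\{v:y_v<1/2\}$. If $|Q|\ge n$, take $P=0$.

Otherwise, form $s$ from $Q$ as in Definition 1. Choose $k_i\ge0$ with $\|k\|_{\mu,q}=1$ and $\sum_i\mu_ik_is_i=\|s\|_{\mu,p}\ge\delta$. Let row $i$ of $P$ spread mass $k_is_i$ uniformly over $R_i\setminus Q$, and let it be zero if that set is empty. Since $s_i\le1$ and $ns_i^2\le|R_i\setminus Q|$, we have $\kappa_i\le k_i$, so $P\in\mathcal P$. All of $w$ lies outside $Q$, so $\phi(P,y)\ge\frac12\sum_vw_v\ge\delta/2$. This proves the claim.

The function $\phi$ is affine in each argument. By the minimax theorem, some $P\in\mathcal P$ has
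$$\sum_v\min\{w_v,\delta/n\}=\min_y\phi(P,y)\ge\delta/2 .$$
Scale down each column whose $w_v$ exceeds $\delta/n$ until equality holds. Then scale down the whole matrix until $\sum_vw_v=\delta/2$. Both operations preserve membership in $\mathcal P$. ∎

### A.5 Step 2: Dividing a Hidden Direction

Fix a certificate. Give $\Omega=\{1,\dots,n\}^{\mathcal U}$ the uniform distribution, and let $I_v$ indicate that coordinate $v$ equals $1$. The $I_v$ are independent with mean $1/n$.

For an integer $m$, draw uniform random signs $\zeta\in\{\pm1\}^{\Omega\times[m]}$. The *share* of unit $v$ is the vector with entries
$$\xi_v(o,r)=\frac{n\,I_v(o)\,\zeta(o,r)}{\sqrt{m|\Omega|}},\qquad(o,r)\in\Omega\times[m].$$
Put $\beta=\|\sum_vw_v\xi_v\|$, which does not depend on $\zeta$ or $m$. The hidden unit vector is $u=\beta^{-1}\sum_vw_v\xi_v$. Let $L=\lceil n/2304\rceil$.

**Lemma 3.**

1. *We have $\delta/2\le\beta\le\delta$, and $\|\sum_vP_{iv}\xi_v\|\le\sqrt2\,\kappa_i$ for every $i$.*
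2. *Suppose a procedure, whose other inputs are independent of $\zeta$, adaptively inspects fewer than $L$ shares and returns $z$ with $\|z\|\le1$. Then $\Pr(\langle u,z\rangle\ge1/8)\le e^{-m/512}$.*

*Proof.* For a nonnegative vector $a$, we have $\|\sum_va_v\xi_v\|^2=\mathbb E_\Omega(n\sum_va_vI_v)^2$. This lies between $\|a\|_1^2$ and $\|a\|_1^2+n\|a\|_2^2$. Part 1 follows by taking $a=P_i$ and $a=w$, since $n\|w\|_2^2\le\delta^2/2$.

For part 2, let $Y=n\sum_vw_vI_v$ and $Y_v=Y-nw_vI_v$. Then $Y_v$ is independent of $I_v$, and $\mathbb E_\Omega Y_v^2\le\beta^2$. The squared norm of $u$ on the support of $\xi_v$ is
$$\frac{\mathbb E_\Omega[I_vY^2]}{\beta^2}=\frac{\mathbb E_\Omega(nw_v+Y_v)^2}{n\beta^2}\le\frac{(\delta+\beta)^2}{n\beta^2}\le\frac9n .$$
Fewer than $n/2304$ shares are inspected. So the coordinates in their supports contribute at most $\sqrt{9/2304}=1/16$ to $\langle u,z\rangle$.

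Condition on everything the procedure has seen. The signs on the other coordinates remain independent and uniform. The magnitudes of the entries of $u$ are deterministic and repeat $m$ times, so each is at most $m^{-1/2}$. The remaining contribution is thus a Rademacher sum whose squared coefficients total at most $1/m$. By Hoeffding's inequality, it reaches $1/16$ with probability at most $e^{-m/512}$. ∎

Each share has norm $\sqrt n$. Part 1 shows that the shares combined within one receptive field nevertheless have bounded size. This is what keeps the losses smooth.

### A.6 Step 3: A Smooth Chain

Take $M\ge1$ independent copies $(\xi_{t,v})_v,\ u_t$ of Step 2, and split $\theta=(\theta_1,\dots,\theta_M)$ into corresponding blocks. Fix a nondecreasing $C^\infty$ function $\psi$ that is $0$ on $(-\infty,0]$, positive on $(0,\infty)$, and $1$ on $[1,\infty)$. Define
$$\rho(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad y_t=\langle u_t,\rho(\theta_t)\rangle,\qquad y_0=1,\qquad\Psi(y)=\psi(4y-1),$$
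$$\Theta_t=\psi\Big(1-\sum_{t'\ge t}\psi(8y_{t'}-1)^2\Big),\qquad\chi_t=\Psi(y_{t-1})\,\Theta_t .$$
For a sequence of vectors $a=(a_1,\dots,a_M)$, put
$$F(\theta)=\frac18\|\theta\|^2-\sum_{t=1}^M\Psi(y_{t-1})(1+y_t),\qquad G_a(\theta)=\sum_{t=1}^M\chi_t\,\langle a_t,\rho(\theta_t)\rangle .$$

**Lemma 4.** *For an absolute constant $C_0\ge1$:*

1. *$\|\nabla^2F\|\le C_0$, and both $\|\nabla G_a\|$ and $\|\nabla^2G_a\|$ are at most $C_0\max_t\|a_t\|$.*
2. *$F(0)-\inf F\le2M$.*
3. *If $y_M<1/2$, then $\|\nabla F(\theta)\|\ge1/16$.*

*Proof.* **Part 1.** We have $\|\rho\|\le1$, $\|D\rho\|\le1$ and $\|D^2\rho\|\le6$, and different $y_t$ depend on different blocks. So if a function of $y$ has partial derivatives and Hessian norm at most $B$, its Hessian in $\theta$ has norm at most $7B$. Its gradient norm does not increase on passing from $y$ to $\theta$. The sum in $F$ has bounded partial derivatives in $y$ and a tridiagonal Hessian with bounded entries. This bounds $\nabla^2F$.

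Next, $b=\sum_{t'\ge t}\psi(8y_{t'}-1)^2$ has a bounded diagonal Hessian in $y$, and $\|\nabla_yb\|\le16\|\psi'\|_\infty\sqrt b$. All derivatives of $\psi(1-b)$ vanish where $b\ge1$. Hence $\chi_t$ has gradient and Hessian bounded by absolute constants.

If $\chi_t>0$, then $y_{t-1}>1/4$ and $y_{t'}<1/4$ for all $t'\ge t$. At any point, this holds for at most one $t$. If $\chi_t=0$, one of its factors is $\psi$ at a nonpositive argument, so all its derivatives vanish. Thus at most one term contributes to the derivatives of $G_a$, and the product rule gives the bounds.

**Part 2.** We have $F(0)=-1$ and $F\ge-2M$.

**Part 3.** Let $t$ be the first index with $y_t<1/2$. Write $y=y_t$, $u=u_t$, $\rho=\rho(\theta_t)$ and $r=\sqrt{1+\|\theta_t\|^2}$. Then
$$\nabla_{\theta_t}F=\frac r4\rho-\frac gr(u-y\rho),\qquad g=1+\Psi'(y)(1+y_{t+1})\ge1,$$
where the second term of $g$ is absent if $t=M$. Since $\|\rho\|^2=1-r^{-2}$,
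$$\langle\nabla_{\theta_t}F,\rho-u\rangle=\frac r4\big(1-r^{-2}-y\big)+\frac gr\big(1-y^2-yr^{-2}\big).$$
If $|y|\le1/2$, this is at least $\frac r8-\frac1{4r}+\frac1{4r}\ge\frac18$. If $y<-1/2$, the first term is at least $1/8$ and the second is nonnegative. The claim follows from $\|\rho-u\|\le2$. ∎

### A.7 Step 4: Counting Queries (Proof of Proposition 1)

**The instance.** Write $\xi_v=(\xi_{t,v})_t$ and $u=(u_t)_t$. Define
$$h_v=-G_{\xi_v},\qquad h_0=\beta(F+G_u),\qquad\tilde\ell_i=h_0+\sum_vP_{iv}h_v .$$

These losses can be computed on the given graph. Each non-sink unit $v$ outputs the list of values $h_{v'}(\theta)$ for itself and its ancestors. It copies the ancestors' entries from its inputs by a fixed rule and computes its own entry. Sink $i$ forms the same list and outputs the displayed combination. A query to unit $v$, with any inputs, can therefore be answered from the values and gradients of $h_v$ and $h_0$ at the queried $\theta$.

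Since $G_a$ is linear in $a$ and $\sum_vw_v\xi_v=\beta u$,
$$\sum_i\mu_i\tilde\ell_i=\beta F,\qquad\tilde\ell_i=\beta F+G_{a^i},\qquad a^i=\beta u-\sum_vP_{iv}\xi_v .$$
Lemma 3 gives $\max_t\|a_t^i\|\le1+\sqrt2\kappa_i$, and these numbers have $\|\cdot\|_{\mu,q}$-norm at most $3$.

**Scaling.** With $C_1=4C_0$, set
$$\ell_i(\theta)=\frac{H\lambda^2}{C_1}\,\tilde\ell_i(\theta/\lambda),\qquad\lambda=\frac{80C_1\epsilon}{H\beta},\qquad M=\Big\lfloor\frac{\beta T}{12800\,C_1}\Big\rfloor .$$
Suppose first that $M\ge1$, and take $C=160C_1$. By Lemma 4:

- The smoothness constant in (1) is at most $H$.
- The gradient deviation is at most $H\lambda\le160C_1\epsilon/\delta\le\sigma$.
- The initial gap is at most $2M\beta H\lambda^2/C_1\le\Delta$.
- If $y_M<1/2$, then $\|\nabla\mathcal L\|\ge H\lambda\beta/(16C_1)=5\epsilon$.

Here and below, $y_t$ is evaluated at $\theta/\lambda$.

**One link per phase.** Treat the algorithm's output as one further query. Divide the first $LM$ queries into $M$ consecutive phases of length $L$. Call a query in phase $k$ *regular* if $y_t<1/8$ for all $t\ge k$.

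Define a truncated oracle that, in phase $k$, replaces $\Psi(y_t)$ and $\psi(8y_t-1)$ by zero for all $t\ge k$. The true and truncated functions agree in a neighborhood of every regular query. After truncation, $\chi_t=0$ for $t>k$, $\Theta_k=1$, and $\chi_1,\dots,\chi_k$ involve only $u_1,\dots,u_{k-1}$. Moreover,
$$h_0=\frac\beta8\|\theta\|^2-\beta\sum_t\Psi(y_{t-1})\big(1+(1-\Theta_t)y_t\big).$$
So the truncated $h_0$ involves only the signs of blocks before $k$. The truncated $h_v$ involves only those signs and the single share $\xi_{k,v}$.

Run the algorithm with the truncated oracle. A query in phase $k$ is determined by the algorithm's randomness, the signs of earlier blocks, and fewer than $L$ shares of block $k$. Lemma 3 therefore applies to every block $t\ge k$. All of the first $LM$ queries are regular, except with probability $LM^2e^{-m/512}$. Choose $m$ so that this is at most $1/4$. When all are regular, induction shows that the true oracle produces the same queries.

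On that event, an algorithm that stops after fewer than $LM$ queries returns a point with gradient norm at least $5\epsilon$. By Markov's inequality, a correct algorithm returns such a point with probability at most $1/5$. It therefore makes at least $LM$ queries with probability above $1/2$. For some fixed choice of signs, its expected cost is at least
$$LM/2\ge c\,n(1+\delta T).$$

**The case $M=0$.** Here $\delta T=O(1)$, so it suffices to prove the bound $\Omega(n)$. Use one block, without rescaling, and take
$$h_0=\frac H2\|\theta\|^2,\qquad h_v=-\frac{10\epsilon}{\beta}\langle\xi_v,\theta\rangle .$$
Then $\mathcal L=\frac H2\|\theta\|^2-10\epsilon\langle u,\theta\rangle$. Every loss is $H$-smooth, the gap is $50\epsilon^2/H\le\Delta$, and the deviation is at most $30\epsilon/\beta\le\sigma$.

A point with $\|\nabla\mathcal L\|<5\epsilon$ is nonzero and satisfies $\langle u,\theta/\|\theta\|\rangle\ge\sqrt3/2$. Each query reveals at most one share. Lemma 3 and Markov's inequality, used as above, give an expected cost of at least $L/2$. ∎

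Finally, when $\sigma=\infty$, every power of two up to $W$ is admissible in $\Phi(0)$. Hence $\Phi(0)\asymp W+\Gamma T$, which gives the last statement of Theorem 1.

## B Proofs for Graph Families

### B.1 Corollary 1

Take $Q$ to be the $n-1$ units of largest reach. Since $d_{(k)}\le(\Gamma^*/k)^2$,
$$\delta(n)^2\le\frac1n\sum_i\mu_i|R_i\setminus Q|=\frac1n\sum_{k\ge n}d_{(k)}\le\frac{2(\Gamma^*)^2}{n^2}.$$

Conversely, for $k\ge2$, let $U$ be the $k$ units of largest reach, and choose a power of two $n\in(k/4,k/2]$. For any $|Q|<n$, we have $s_i^2\ge|(R_i\cap U)\setminus Q|/k$. Thus
$$\sum_i\mu_is_i^2\ge\frac1k\sum_{v\in U\setminus Q}d_v\ge\frac{d_{(k)}}2,$$
and $n\delta(n)\ge k\sqrt{d_{(k)}}/6$. The case $k=1$ follows from $\Gamma\ge1$. ∎

### B.2 Corollary 2

The profile increases with $p$. It suffices to prove upper bounds for $p=2$ and lower bounds for $p=1$.

**The formula.** A unit in layer $k$ has reach $b_{K-k}/N$, so Corollary 1 gives the upper bound.

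For the lower bound, fix $m$ and put $b=b_{K+1-m}$. The set
$$R_i'=\{(j,k):k<m,\ \operatorname{dist}(i,j)\le K+1-m\}\subseteq R_i$$
has $mb$ units, and each unit lies in at most $b$ such sets. Choose a power of two $n\in(mN/4,mN/2]$. For $|Q|<n$, the numbers $x_i=|R_i'\setminus Q|$ have mean at least $mb/2$, and
$$s_i\ge\sqrt{\frac{x_i}{mN}}\ge\frac{x_i}{mb}\sqrt{\frac bN}.$$
Hence $n\delta(n)\ge m\sqrt{Nb}/8$.

**The table.** It remains to evaluate $\Gamma$ and check that $S^2=O(\Gamma)$.

For the first two rows, $b_r\asymp(r+1)^D$, with $D=0$ in the first row. The formula gives the stated $\Gamma$. Taking $Q=\emptyset$ gives $n\delta(n)\le\sqrt{n|R_i|}$. So $S^2=O(\sqrt{W|R_i|})=O(K^{1+D/2}\sqrt N)$.

For the third row, $b_r\asymp(d-1)^r$, and the formula again gives $\Gamma$. Taking the lowest $\lceil n/N\rceil-1$ layers as hubs gives
$$n\delta(n)=O\Big(\sqrt{n\,(d-1)^K\,2^{-n/N}}\Big).$$
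Summing the square roots over powers of two gives $S^2=O(\sqrt{N(d-1)^K})$.

For the last row, every receptive field contains at least $W/2$ units. Thus $\delta(n)=1$ for $n\le W/4$, and $\Gamma\asymp W$. On every graph, $S^2\le(\sum_{2^j\le W}2^{j/2})^2\le12W$. ∎

### B.3 Corollary 3

We use local convergence of the configuration model (van der Hofstad, 2024, Theorem 4.1). For independent degrees of finite mean and each fixed radius, the empirical distribution of rooted balls converges in probability to that of the following branching tree. The root has $D$ children, and every other vertex has $D'$ children, where $\Pr(D'=k)=(k+1)\Pr(D=k+1)/\mathbb ED$.

Let $Z_r$ be the size of generation $r$, and let $V=\sum_{r=0}^K(K+1-r)Z_r$. This is the limiting size of a receptive field.

**Hubs are negligible at fixed $n$.** The largest ball of radius $K$ has $o(N)$ nodes in probability. Otherwise, a positive fraction of nodes would have balls of radius $2K$ and linear size, contradicting local convergence. So any $n$ hubs change $s_i$ for only $o(N)$ nodes. Consequently,
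$$\delta(n)^p\to\mathbb E\min\{1,V/n\}^{p/2}\quad\text{in probability}.$$

**The tail of $V$.** For a nonnegative integer variable $X$ and $x\in(0,1]$, let
$$e_X(x)=1-\mathbb E(1-x)^X\asymp\mathbb E\min\{1,xX\}.$$
Since $\mathbb ED<\infty$ and $\Pr(D'\ge k)\asymp k^{2-\gamma}$, we have $e_D(x)\asymp x$ and $e_{D'}(x)\asymp x^{\gamma-2}$. Composition of generating functions gives, for $r\ge1$,
$$e_{Z_r}(x)=e_D\big(e_{D'}^{\circ(r-1)}(x)\big)\asymp x^{(\gamma-2)^{r-1}}.$$
Since $Z_K\le V\le(K+1)\sum_{r\le K}Z_r$, it follows that $\mathbb E\min\{1,V/n\}\asymp n^{-a}$. In particular, $\Pr(V\ge n)=O(n^{-a})$.

**The profile.** If $a>p/2$, then $\mathbb EV^{p/2}<\infty$, and the limit of $\delta(n)^p$ has order $n^{-p/2}$. If $a<p/2$, integrating the tail bounds the limit by $O(n^{-a})$. It is also at least $\mathbb E\min\{1,V/n\}$, because $p\le2$. In both cases the limiting profile has order $n^{-1/\nu}$.

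For fixed $\epsilon$, only finitely many $n$ enter Theorem 1. Thus, with probability tending to one, $2^J\asymp(\sigma/\epsilon)^\nu$ and $S^2\asymp(\sigma/\epsilon)^{\nu-1}$. Both parts of Theorem 1 then have the stated order. ∎

### B.4 Corollary 4

Let $n=N$ and $\delta=\min\{1,\lambda_2^{-K}/\sqrt N\}$. Set $P_{i,(j,0)}=\frac\delta2(A^K)_{ij}$, with all other entries zero. Each row sums to $\delta/2$, and $w_{(j,0)}=\delta/(2N)$. Also,
$$n\|P_i\|_2^2=\frac{N\delta^2}4(A^{2K})_{ii}\le\frac{\delta^2}4\big(1+N\lambda_2^{2K}\big)\le\frac12 .$$
So $P$ is an $(N,\delta)$-certificate.

The losses in Appendix A.7 are then computed by setting $X_j^0=\frac\delta2h_{(j,0)}$, propagating with $A$, and adding $h_0$ at the sinks, with the same rescaling. Each query is still answered by $h_0$ and at most one $h_v$. The proof of Proposition 1 applies unchanged and gives $\Omega(N\delta T)$. ∎

### B.5 The Clique Example

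Let the clique have $R=N^{3/4}$ nodes. Its $R$ input units have reach $R/N$, and all other units have reach $1/N$. For $q=2$, Corollary 1 gives $\Gamma\asymp R\sqrt{R/N}=N^{5/8}$.

For $q=\infty$ and $n\le R$, take $Q=\emptyset$. This gives
$$n\delta(n)\le nR/N+\sqrt{2n}=O(\sqrt N).$$
For $R<n\le W=2N$, take the clique's input units as hubs. Then $n\delta(n)\le\sqrt{2n}=O(\sqrt N)$. ∎
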